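# Beyond Visit Counts: Zero-Variance MCMC on General Graphs with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-repellent samplers, such as the history-driven target (HDT) framework of Hu, Ma and Eun, reduce the variance of Markov chain Monte Carlo (MCMC) for all observables at once. They do so by storing a visit count for every state, and it has been open whether this memory is needed. We show that it is not. Our sampler runs its base chain without replacement, through pseudorandom permutations generated from a short seed. It stores no visit counts, uses polylogarithmic memory including the seed, and examines one neighbor per step. On any graph with edge set $\mathcal E$ and for any target, its $n$ samples have total variation error $\tilde O((|\mathcal E|+t_{\rm hit})/n)$, where $t_{\rm hit}$ is the hitting time of the Metropolis–Hastings chain. The method also applies to non-reversible chains given in permutation form, with their own hitting times. A second algorithm, also with polylogarithmic memory, computes expectations *exactly* in $\tilde O(|\mathcal E|+t_{\rm hit})$ steps and detects when it has finished. Both results hold with high probability and need no random oracle or cryptographic assumption.

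## 1 Introduction

Random walks estimate global properties of graphs that can only be explored locally, from social networks to configuration spaces. Their main advantage over exhaustive search is that they need almost no memory. The price is that they visit some states too often and others too rarely, so that $n$ samples give an error of order $n^{-1/2}$.

### 1.1 Recent Advances in History-Driven Sampling

The self-repellent random walk (Doshi et al., 2023) corrects this imbalance by steering away from over-visited states. HDT-MCMC (Hu et al., 2025) moves the correction into the target. It replaces $\mu$ by $\pi_i[\mathbf x]\propto\mu_i(x_i/\mu_i)^{-\alpha}$, where $\mathbf x$ is the empirical measure. This divides the asymptotic covariance by $2\alpha+1$, for reversible and non-reversible base chains, at no extra cost per step.

Stronger feedback improves the rate. Ding and Anantharam (2026) obtain error $O(\sqrt{\log n}/n)$ with a counter on every edge. Rotor walks obtain $O(1/n)$ with a pointer at every state (Holroyd and Propp, 2010).

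### 1.2 Limitations of Existing Methods

**Memory.** All these samplers store at least one number per state. Hu et al. (2025) identify this as one of three obstacles and address it with a heuristic cache, whose effect on bias and efficiency is described as unknown by Hu et al. (2026). The latter work stores an average of score vectors instead. For a general observable, that leaves a residual variance.

**Time.** Connectivity can be decided in logarithmic space (Aleliunas et al., 1979; Reingold, 2008; Kosowski, 2013), but reaching every state is easier than weighting every state correctly. One can replay a pseudorandom covering walk (Nisan, 1992) to test whether each visit is the first. This takes time quadratic in the cover time, hence at least $N^2$ on $N$ states, even on an expander.

These limitations leave the following question.

*Can a sampler remove the Monte Carlo variance of every observable, on the time scale on which its base chain explores the graph, without remembering where it has been?*

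### 1.3 Our Approach and Contributions

We give each state a number of *slots* proportional to its target mass, and move between slots by a fixed permutation. An orbit of a permutation cannot repeat a slot before it closes. No state can therefore exceed its quota, although nothing is counted. The difficulty is to show that almost all slots are reached, using a permutation whose description is very short.

1. **Self-repellence without history.** We construct one family of permutations that works for every graph and target. With high probability it nearly fills the quota of every state (Theorem 3.1).
2. **A faster rate with exponentially less memory.** The error is $\tilde O((|\mathcal E|+t_{\rm hit})/n)$ for Metropolis–Hastings. It is $\tilde O(t_{\rm hit}/n)$ for any chain given in permutation form, reversible or not (Corollary 3.2).
3. **Exact answers with a stopping rule.** In $\tilde O(|\mathcal E|+t_{\rm hit})$ steps we list every state exactly once, without knowing $N$ or $t_{\rm hit}$ (Theorem 3.3). When this bound is $\tilde O(N)$, unlimited memory could improve it only by logarithmic factors.

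Several ingredients come from earlier work. Neal (2012) wrote MCMC transitions as permutations; see also Murray and Elliott (2012). Our analysis follows the idea of randomized Gaussian elimination (Kyng and Sachdeva, 2016; Cohen et al., 2018). Passing to bounded independence through trace moments follows Doron et al. (2020), and hashing in geometric levels is used by Chen et al. (2022). The main new step is Lemma B.1: pseudorandom splicing of arcs, with no reweighting, preserves a bound on the Green function of a directed network.

## 2 Preliminaries

**Basic Notation.** Let $(\mathcal X,\mathcal E)$ be a connected simple graph with $N\ge2$ states and degrees $d_i$. The target is $\mu=\tilde\mu/Z>0$, with $Z$ unknown. We write $[m]=\{1,\dots,m\}$ and $\mathrm{TVD}(\mathbf x,\mu)=\frac12\|\mathbf x-\mu\|_1$. The largest expected hitting time of the base chain is $t_{\rm hit}$.

**Access Model.** States have distinct $b$-bit names, and the sampler starts from a root $r$. At a state $i$ whose name it holds, it can read $d_i$, $\tilde\mu_i$ and an observable $f(i)$. It can also request the $k$-th neighbor $j$, together with the position of $i$ in the list of $j$. For sorted lists, binary search supplies this position. The sampler cannot write on the graph.

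Memory includes all stored random bits. It excludes the few numerical registers for values and sums of $\tilde\mu$ and $f$, which any estimator needs. We pad names so that $b$ exceeds a large absolute constant and meets the size conditions below. The notation $\tilde O$ hides powers of $b$. For names of logarithmic length, $b$ is logarithmic in $N$ and the run length.

**Slot Systems.** A *slot system* consists of integers $m_i\ge1$ and a bijection $\sigma$ of the slots $\{(i,a):a\in[m_i]\}$. Let $M=\sum_i m_i$, and let $m_{ij}$ count the slots of $i$ sent to slots of $j$. Drawing a uniform slot and applying $\sigma$ gives the *induced chain* $m_{ij}/m_i$. We assume it is irreducible. Its stationary law is $m_i/M$.

Every irreducible chain with rational entries is induced by a slot system: take $m_{ij}=M\mu_iP_{ij}$ for a suitable $M$. Copying all slots increases $M$ without changing the chain. Non-reversible examples with locally computable $\sigma$ include 2-cycle chains, which alternate two local bijections of the same slots.

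Let $G_{ii}$ be the expected number of visits to $i$, starting at $i$, before the induced chain hits $r$. Define
$$R=\max_{i\ne r}G_{ii}/m_i .$$

**Metropolis–Hastings Slots.** Fix a scale $\theta>0$, and put $c_i=\lceil\theta\tilde\mu_i/d_i\rceil$. The slots of $i$ are the pairs $(k,u)\in[d_i]\times[c_i]$. If $j$ is the $k$-th neighbor of $i$ and $i$ is the $k'$-th neighbor of $j$, set
$$\sigma(i,k,u)=\begin{cases}(j,k',u)&\text{if }u\le c_j,\\(i,k,u)&\text{otherwise.}\end{cases}\tag{1}$$
This is an involution. It examines one neighbor and uses only unnormalized weights. Its base chain is Metropolis–Hastings (MH) with uniform proposals, for which $\tilde\mu_iP_{ij}=\min(\tilde\mu_i/d_i,\tilde\mu_j/d_j)$ on edges.

**Lemma 2.1.** *(a) If the base chain is the induced chain, then $R\le2t_{\rm hit}/M$. (b) For the system (1), $m_i\ge\theta Z\mu_i$, $M\le\theta Z+2|\mathcal E|$, and $R\le2t_{\rm hit}/(\theta Z)$.*

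*Proof.* For any irreducible chain, $G_{ii}$ is the stationary mass of $i$ times the commute time between $i$ and $r$ (Aldous and Fill, Chapter 2). This gives (a). The first two claims of (b) are immediate. For the third, $G_{ii}/m_i$ is the effective resistance between $i$ and $r$ for the conductances $m_{ij}=\min(c_i,c_j)\ge\theta Z\mu_iP_{ij}$. By Rayleigh monotonicity, it is at most the MH commute time divided by $\theta Z$. ∎

## 3 Main Results

We first describe the sampler, then bound its error, and finally remove the error altogether.

### 3.1 Design of the Permutation-Driven Sampler

The induced chain draws a fresh slot at each visit. We replace this draw by a permutation $\phi_i$ of $[m_i]$, recomputed from a seed whenever it is needed.

> **Algorithm 1 (Permutation-Driven MCMC)**
>
> Draw the seed. For each $a_0\in[m_r]$, set $(i,a)\leftarrow(r,a_0)$ and repeat the following until the walk is back at $r$:
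>
> 1. Output the sample $i$.
> 2. Set $(i,a)\leftarrow\sigma(i,a)$.
> 3. If $i\ne r$, set $a\leftarrow\phi_i(a)$.

Steps 2 and 3 together permute the slots. The algorithm traverses exactly those cycles that contain a slot of $r$, and uses each of their slots once. It therefore terminates, and the number $\tilde x_i$ of samples at $i$ satisfies $\tilde x_i\le m_i$ for every seed. We write $n=\sum_i\tilde x_i\le M$ and $\mathbf x_n=\tilde{\mathbf x}/n$.

### 3.2 Performance of the Sampler

**Theorem 3.1 (Quotas Are Nearly Filled).** *There is an explicit family of permutations $\phi_i$, determined by $i$, $m_i$ and a seed of $b^{O(1)}$ bits, with the following property. For every slot system with $M\le2^b$, with probability at least $1-2^{-b}$,*
$$(1-b^{25}R)\,m_i\le\tilde x_i\le m_i\qquad\text{for all } i.$$
*Algorithm 1 evaluates $\sigma$ once per sample. Apart from these evaluations, it uses $b^{O(1)}$ bits of memory and $Mb^{O(1)}$ operations in total.*

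The proof is in Appendices A–C. The walk reads almost every value of every $\phi_i$, so its trajectory cannot be compared with that of the base chain. Instead, we build $\phi_i$ from small switches and reveal a random half of the remaining switches at a time. Each such round joins arcs into short trails, which bounded independence can control. We show that the remaining network stays uniformly transient, so that few trails ever close into cycles.

**Corollary 3.2 (Error of Order $1/n$).** *Let $M\le2^b$. With probability at least $1-2^{-b}$, the following hold.*

*(a) If the base chain, reversible or not, is the induced chain, then*
$$\mathrm{TVD}(\mathbf x_n,\mu)\le 2b^{25}t_{\rm hit}/M.$$

*(b) For the MH system (1), with any target and any $\theta$,*
$$\mathrm{TVD}(\mathbf x_n,\mu)\le\bigl(2|\mathcal E|+2b^{25}t_{\rm hit}\bigr)/M.$$

*Since $n\le M$, both bounds also hold with $n$ in place of $M$.*

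If $b\ge2\log_2M$, the failure probability is at most $M^{-2}$. Every observable with values in $[0,1]$ then has mean squared error $\tilde O((|\mathcal E|+t_{\rm hit})^2/M^2)$, bias included. In particular, the asymptotic covariance, which is $\mathbf V^{\rm base}/(2\alpha+1)$ for HDT, is zero here.

**Remark 3.1.** The guarantee applies to completed runs, but $Z$ need not be known. Run the algorithm with $\theta=2^j/\tilde\mu_r$ for $j=0,1,\dots$, and use the last completed run. Note that $1/\mu_r\le1+t_{\rm hit}$. By Lemma 2.1, a budget of $Q\ge4|\mathcal E|\log_2Q+8t_{\rm hit}$ steps completes a run with $\theta Z>Q/8$.

### 3.3 Exact Estimation and Its Computational Cost

**Theorem 3.3 (Zero Variance in Finite Time).** *Suppose $|\mathcal E|+t_{\rm hit}\le2^{b/2}$, where $t_{\rm hit}$ refers to the MH chain. There is an algorithm that is given only $r$ and $b$, uses $b^{O(1)}$ bits of memory, and works in rounds. With probability at least $1-2^{1-b}$, it halts within $b^{O(1)}(|\mathcal E|+t_{\rm hit})$ operations and its last round lists every state exactly once. It therefore computes $N$, $Z$ and $\sum_i\mu_if(i)$ exactly.*

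The proof, in Appendix D, arranges the switches in a tree of depth $O(b)$ that can be traversed without being stored.

A list of the states serves all targets, so the walk may use whichever auxiliary target is fastest. Uniform MH has $t_{\rm hit}=O(N^2)$ on every graph (Nonaka et al., 2010). The cost is thus at most $\tilde O(N^2)$, however multimodal $\mu$ is. It is $\tilde O(N)$ on bounded-degree expanders, tori of dimension at least two, and hypercubes.

**Remark 3.2.** On these graphs, no amount of memory gives such a gain substantially earlier. Let $\mu$ be uniform, draw $p$ uniformly from $[0,1]$, and let the $f(i)$ be independent Bernoulli$(p)$ variables. After any $n\le N/2$ values have been read, the expected posterior variance of $p$ is $1/(6(n+2))$. At least half the values are unread, and each has conditional mean $p$. Hence every estimator of $\sum_i\mu_if(i)$ has mean squared error at least $1/(24(n+2))$ for some $f$.

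## 4 Conclusion

On finite graphs, the variance reduction obtained from visit counts does not require storing them. A short seed gives error of order $1/n$, and then exact answers, on the time scale $|\mathcal E|+t_{\rm hit}$. The results are theoretical: the powers of $b$ are large, and we report no simulations. The method also needs the base transition as a bijection, which is more than black-box access. Reducing these powers and weakening this requirement are natural next steps.

## A Construction of the Permutations

Throughout the appendices,
$$\ell=b^3,\qquad t=b^5,\qquad\Lambda=5b,$$
and $K$ is a power of two in $[b^{24},2^b]$. Inequalities between functions of $b$ use that $b$ is large. Norms are Euclidean and spectral.

### A.1 Two Cited Tools

**Fact A.1 (Kaplan et al., 2009).** *For $\delta>0$ there is a family of permutations of $[K]$ with keys of $O(t\log K+\log(1/\delta))$ bits, computable in time polynomial in the key length. Under a random key, the images of any $t$ distinct points are within total variation distance $\delta$ of those under a uniform permutation.*

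Call a random family $(\kappa_v)$ of permutations of $[K]$ *fooling* if the following holds. For every adaptive procedure making at most $t$ queries to the $\kappa_v$ and their inverses, the transcript is within total variation distance $2^{-t}$ of that for independent uniform permutations.

To obtain one, take $\delta=2^{-t}K^{-t}/t$ and give the indices $v$ keys that are $t$-wise independent. There are at most $K^t$ transcripts, and the probability of each changes by at most $t\delta$. For indices of $O(b)$ bits, a random polynomial of degree less than $t$ over a binary field supplies the keys from $b^{O(1)}$ bits.

**Fact A.2 (Huang and Tropp, 2021, Proposition 2.4 and Theorem 2.7).** *Consider a finite reversible Markov process with rates $\lambda(z,z')$ and spectral gap at least $1$. Let $\Phi$ take values in the symmetric $D\times D$ matrices, with*
$$\tfrac12\sum_{z'}\lambda(z,z')\bigl(\Phi(z')-\Phi(z)\bigr)^2\preceq\omega^2I\quad\text{for all }z.$$
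*Then, under the stationary law, $\Pr(\|\Phi-\mathbb E\Phi\|\ge s\omega)\le6De^{-s}$ for all $s>0$.*

### A.2 The Permutations

Fix $K$ and a state $i\ne r$ with $m_i\ge K$. Let $\hat m_i<2m_i$ be the least power of two that is at least $m_i$. Identify $[\hat m_i]$ with $\{0,1\}^h\times[K/2]$, where $1\le h\le b$.

We permute this set in $h$ stages. At stage $s$, group together the points whose binary coordinates agree outside position $s$. Each group has $K$ points and is called a *switch*. Switch $v$ applies a permutation $\kappa_v$ to its points.

For each $k=0,\dots,\Lambda-1$, draw $t$-wise independent fair bits $\xi_k(v)$ and a fooling family $\kappa^k_v$. All these draws are mutually independent. The *level* of $v$ is the least $k$ with $\xi_k(v)=0$, and we set $\kappa_v=\kappa^k_v$ for this $k$. If there is no such $k$, the level is $\Lambda$ and $\kappa_v$ is the identity. The root is also given level $\Lambda$.

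For $a\in[m_i]$, apply the $h$ stages, and repeat them until the result lies in $[m_i]$ (the cycle walking of Black and Rogaway, 2002). This defines a permutation $\phi_i^K$ of $[m_i]$. Finally, $\phi_i$ is the composition of the $\phi_i^K$ over all allowed $K\le m_i$ in increasing order, with independent seeds for different $K$.

The seed and the workspace have $b^{O(1)}$ bits. Evaluating $\phi^K_i$ once on every input takes at most $\hat m_i$ passes through the stages. Algorithm 1 never repeats an input, so the resource bounds of Theorem 3.1 follow.

### A.3 The Switch Network

A *network* is a directed multigraph on $V\cup\{r\}$, with at most $2^{2b}$ arcs, in which every $v\in V$ has $K$ numbered incoming arcs, has $K$ numbered outgoing arcs, and can reach $r$. Its Laplacian is $L=KI-A$, where $A_{uv}$ counts the arcs from $u$ to $v$ for $u,v\in V$. Then $K(L^{-1})_{uv}$ is the expected number of visits to $v$ by simple random walk from $u$ before it hits $r$. Put
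$$\rho=K\max_{v\in V}(L^{-1})_{vv},$$
with $\rho=0$ if $V$ is empty. All entries of $L^{-1}$ lie in $[0,\rho/K]$.

Suppose that $m_i\ge K$ for all $i\ne r$. Extend $\sigma$ by the identity on the padding slots $m_i<a\le\hat m_i$. Define a digraph $H_0$ on the switches and $r$ with two kinds of arcs.

- Each point of $[\hat m_i]$ gives an arc from its switch at each stage to its switch at the next stage.
- Each relation $\sigma(i,a)=(j,a')$ gives an *outer* arc, from the last-stage switch of $i$ containing $a$ to the first-stage switch of $j$ containing $a'$. When a state is the root, the endpoint is $r$ itself.

The arcs at a switch are numbered by its points. A *route* in $H_0$ leaves $v$ by arc $\kappa_v(a)$ after entering by arc $a$. The routes from $r$ to $r$ are the excursions of Algorithm 1 run with the permutations $\phi_i^K$.

**Lemma A.3.** *If $KR\le1$, then $H_0$ is a network and $\rho(H_0)\le3$.*

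*Proof.* We have $m_i\ge1/R\ge K$ for $i\neq r$, and $H_0$ has at most $2bM\le2^{2b}$ arcs.

Under simple random walk, a complete pass through the stages of a state ends at a uniform slot. Successive complete passes therefore follow the induced chain with added self-loops, and $r$ is reachable. Self-loops do not change $G_{jj}/m_j$, which is a diagonal entry of the inverse of $(m_i\delta_{ij}-m_{ij})_{i,j\ne r}$. Hence each outer arc is chosen at the end of a complete pass at most $R$ times in expectation, before $r$ is hit.

Start the walk at a switch $v$ of state $i$. The current pass and the next contribute at most two visits to $v$. A later pass that enters $i$ by an outer arc $e$ visits $v$ with some probability $p_e$. Each stage acts doubly stochastically on points, so $\sum_ep_e=K$. The expected number of visits is thus at most $2+KR\le3$. ∎

## B Eliminating One Level

Let $F\subseteq V$ and $C=V\setminus F$, and give each $v\in F$ a permutation $\kappa_v$. At such a vertex, call outgoing arc $\kappa_v(a)$ the *successor* of incoming arc $a$. This injective partial map splits the arcs into *open trails*, which begin and end outside $F$, and *closed trails*. Let $H'$ be the digraph on $C\cup\{r\}$ with one arc for each open trail. Arcs keep their numbers at their endpoints.

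**Lemma B.1.** *Let $H$ be a network with $\rho(H)\le4$. Choose $F$ by $t$-wise independent fair bits, and independently choose a fooling family $(\kappa_v)$. With probability at least $1-2^{-4b}$, every trail has at most $\ell$ arcs, and $H'$ is a network with*
$$\rho(H')\le\rho(H)+1/\Lambda .$$

*Proof.* Write $e^-$ and $e^+$ for the tail and head of an arc $e$. Let $\mathbb E_0$ denote expectation under independent uniform permutations.

**Part I: Trails are short.** The *reverse walk* repeatedly crosses a uniform incoming arc backwards, and stops at $r$. Its Green function is $KL^{-\top}$, so it returns to any given vertex of $V$ with probability at most $3/4$. Let $\zeta$ be the number of steps it takes to leave $F$, and put $q(u)=\Pr_u(\zeta\ge\ell)$.

Suppose its first $\ell$ positions avoid $r$. Either they include $30b$ distinct vertices, or some vertex occurs more than $b^2/30$ times. Averaging over $F$,
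$$\mathbb E\,q(u)\le2^{-30b}+2^{2b}(3/4)^{b^2/30-1}\le2^{-29b}.$$
Except with probability $2^{-7b}$, therefore, $q(u)\le2^{-20b}$ for all $u$. Fix such an $F$. By the Markov property, from every start,
$$\sum_{j\ge\ell}\Pr(\zeta\ge j)\le2\ell\,2^{-20b},\qquad\mathbb E[\zeta;\zeta\ge\ell]\le3\ell\,2^{-20b}.\tag{2}$$

The *trace* of an arc $e$ starts at $e_0=e$. For $j=0,\dots,\ell-1$, do the following. If $e_j^-\notin F$, stop and call $e$ *open*. Otherwise query the predecessor $e_{j+1}$ of $e_j$, and if $e_{j+1}=e$, stop and call $e$ *closed*. If the trace never stops, call $e$ *long*. If no arc is long, every trail has at most $\ell$ arcs.

Under uniform permutations, any given sequence of $\ell$ answers has probability at most $(K-\ell)^{-\ell}\le2K^{-\ell}$. So $e$ is long with probability at most $2q(e^-)$. The fooling property and a union bound show that, except with probability $2^{-17b}$, no arc is long.

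**Part II: An exact formula for the error.** Define $B$ by $(By)_e=y(e^-)-y(e^+)$ for $y\in\mathbb R^V$, with $y(r)=0$. Then
$$B^\top B=L+L^\top,\qquad x^\top Ly=\sum_ex(e^-)(By)_e.\tag{3}$$

For an open arc $e$, let $e_{j^*}$ be the first arc of its trail. For a closed arc, let $e_{j^*}$ be the least arc of its trail in a fixed ordering, with $j^*$ minimal. For a long arc, put $j^*=0$. Let $T$ be the matrix, indexed by arcs, whose column $e$ is the indicator of $\{e_1,\dots,e_{j^*}\}$. This column is determined by the trace of $e$. Telescoping gives
$$x^\top(L+B^\top TB)y=\sum_ex(e_{j^*}^-)(By)_e .$$
If no arc is long, a closed trail contributes zero to this sum, and an open trail from $u$ to $v$ contributes $x(u)(y(u)-y(v))$. With $L'$ the Laplacian of $H'$, and blocks ordered as $C,F$, this says
$$L+B^\top TB=L'\oplus0.\tag{4}$$

Next let $J_{e'e}=1/K$ if $e'^+=e^-\in F$, and $J_{e'e}=0$ otherwise. Put $\bar T=\sum_{j\ge1}J^j$. Column $e$ of $\bar T$ gives the expected arc counts of the reverse walk from $e^-$ until it leaves $F$. The same telescoping gives $x^\top(L+B^\top\bar TB)y=\bar x^\top Ly$, where $\bar x(u)$ is the expected value of $x$ at the exit point from $u$. Since $\bar x=x$ on $C$ and $\bar x^\top L$ vanishes on $F$,
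$$L+B^\top\bar TB=(L_{CC}-L_{CF}L_{FF}^{-1}L_{FC})\oplus0.\tag{5}$$

Put $\Delta=T-\bar T$ and $\hat L=L+B^\top\Delta B$. By (4) and (5), when no arc is long, the Schur complement of $\hat L$ onto $C$ is exactly $L'$.

**Part III: The mean of $\Delta$ is small.** The row and column sums of $T$ are at most $\ell$, because the predecessor map is injective. Those of $J$ are at most $1$. By (2), all entries of $\sum_{j\ge\ell}J^j$ together sum to at most $1$. So $\bar T$ also has row and column sums at most $\ell$. The squared norm of a matrix is at most the product of its largest absolute row and column sums. Hence $\|T\|\le\ell$ and $\|\Delta\|\le2\ell$.

Under uniform permutations, each answer in a trace is uniform among the incoming arcs not yet returned. Couple the trace of $e$ with the reverse walk from $e^-$ until the walk picks an arc already in the trace. This happens within $\ell$ steps with probability at most $\ell^2/K$. If it does not happen and $\zeta<\ell$, column $e$ of $T$ equals the arc counts of the walk. By (2), the absolute column sums of $\mathbb E_0T-\bar T$ are thus at most $2\ell^3/K+6\ell\,2^{-20b}\le3\ell^3/K$. Its absolute row sums are at most $2\ell$, so
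$$\|\mathbb E_0T-\bar T\|\le3\ell^2/\sqrt K.\tag{6}$$

**Part IV: Concentration.** Put $g=4/K$. Call a matrix with rows indexed by arcs *flat* if it has at most $2^{2b}$ columns, norm at most $1$, and rows of squared norm at most $g$. We claim that for fixed flat $X$ and $Y$,
$$\Pr\bigl(\|X^\top\Delta Y\|>\epsilon\bigr)\le2^{-7b},\qquad\epsilon=300\,b\ell^2/\sqrt K.\tag{7}$$

Let
$$\Phi=\begin{pmatrix}0&X^\top TY\\Y^\top T^\top X&0\end{pmatrix},$$
which has dimension $D\le2^{2b+1}$. First take uniform permutations. At every $v\in F$, let each pair $\{a,a'\}$ of incoming arcs exchange successors at rate $1/K$. This is a product of random transposition processes, and its spectral gap is $1$ (Diaconis and Shahshahani, 1981).

Let $\mathcal N(a)$ consist of the arcs within $\ell$ steps of $a$ along its current trail, in either direction. It has at most $3\ell$ elements, and each arc belongs to at most $3\ell$ such sets. Put $\mathcal N=\mathcal N(a)\cup\mathcal N(a')$.

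The exchange changes column $e$ of $T$ only if the trace of $e$ receives $a$ or $a'$ as an answer. In that case $e$ and its old trace lie in $\mathcal N$. So does its new trace, since the new predecessor map agrees with the old one except where its value is $a$ or $a'$. The change $E$ in $T$ is therefore supported on $\mathcal N\times\mathcal N$, and $\|E\|\le2\ell$.

Let $X_{\mathcal N}$ and $Y_{\mathcal N}$ denote restrictions to these rows. Since $\|Y_{\mathcal N}\|^2\le6\ell g$,
$$(X^\top EY)(X^\top EY)^\top\preceq24\ell^3g\,X_{\mathcal N}^\top X_{\mathcal N}.$$
Each arc takes part in at most $K$ exchanges. Summing over exchanges gives $\sum X_{\mathcal N}^\top X_{\mathcal N}\preceq3K\ell\,X^\top X\preceq3K\ell I$. The same argument applies with $X$ and $Y$ interchanged. Thus Fact A.2 applies with $\omega^2=36\ell^4g$, that is, $\omega=12\ell^2/\sqrt K$. Integrating its tail bound with $k=12b$ gives
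$$\mathbb E_0\operatorname{tr}(\Phi-\mathbb E_0\Phi)^k\le6D^2(k\omega)^k.\tag{8}$$

Now write $\Phi-\mathbb E_0\Phi$ as a sum over the columns of $T$, and expand the $k$-th power. There are at most $2^{2bk}$ terms. Each has trace at most $D(2\ell)^k$ in absolute value, and is determined by $k\ell\le t$ queries. Passing to the fooling family changes the left side of (8) by at most $2^{-t+O(b^2)}$, which is less than $(k\omega)^k$ because $K\le2^b$. As $k$ is even, Markov's inequality gives
$$\Pr\bigl(\|\Phi-\mathbb E_0\Phi\|>2k\omega\bigr)\le7D^22^{-k}\le2^{-7b}.$$
Together with (6), this proves (7).

**Part V: The Green function is stable.** Let $S=BL^{-1}B^\top$. By (3),
$$S^\top S=SS^\top=S+S^\top.$$
Hence $\|S\|\le2$, and row and column $e$ of $S$ have squared norm $2S_{ee}$. The entries of $L^{-1}$ lie in $[0,g]$, so $S_{ee}\le2g$. Thus $S/2$ and $S^\top/2$ are flat.

For $v\in C$, let $\delta_v$ be the unit vector at $v$, and put $u=BL^{-\top}\delta_v$ and $w=BL^{-1}\delta_v$. By (3), both have squared norm $2(L^{-1})_{vv}\le2g$. Their entries lie in $[-g,g]$. So $u/\sqrt{2g}$ and $w/\sqrt{2g}$ are flat.

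These matrices depend only on $H$. Apply (7) to at most $1+3\cdot2^{2b}$ pairs. Including the exceptions in Part I, with probability at least $1-2^{-4b}$ no arc is long and, for all $v\in C$,
$$\|S\Delta S\|\le4\epsilon,\qquad|u^\top\Delta w|\le2g\epsilon,\qquad\|u^\top\Delta S\|,\ \|S\Delta w\|\le2\epsilon\sqrt{2g}.$$
Note that $\ell\epsilon\le300b^{-2}$, since $K\ge b^{24}$.

Suppose $\hat Ly=c\,\delta_v$ with $c\in\{0,1\}$, and put $z=By$. Then
$$y=cL^{-1}\delta_v-L^{-1}B^\top\Delta z,\qquad z=cw-S\Delta z=cw-cS\Delta w+S\Delta S\Delta z.$$
Therefore $\|z\|\le c(1+2\epsilon)\sqrt{2g}+8\ell\epsilon\|z\|$, and so $\|z\|\le2c\sqrt{2g}$.

For $c=0$ this forces $z=0$ and then $y=0$. Thus $\hat L$ is invertible. So is its Schur complement $L'$, and $L'^{-1}=(\hat L^{-1})_{CC}$. For $c=1$ we obtain
$$(L'^{-1})_{vv}=y(v)=(L^{-1})_{vv}-u^\top\Delta w+u^\top\Delta S\Delta z\le(L^{-1})_{vv}+2g\epsilon+16g\ell\epsilon .$$

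Invertibility of $L'$ means that the walk on $H'$ has no closed class inside $C$, so $H'$ is a network. Finally, $\rho(H')\le\rho(H)+72\ell\epsilon\le\rho(H)+1/\Lambda$. If $C$ is empty, these last conclusions are trivial. ∎

## C Proofs of Theorem 3.1 and Corollary 3.2

Obtain $H_{k+1}$ from $H_k$ by eliminating the switches of level $k$. The digraph $H_k$ depends only on the seeds of levels below $k$. Its arcs represent arc-disjoint routes in $H_0$.

Let $\mathcal A$ be the event that all trails in all $\Lambda$ eliminations have at most $\ell$ arcs, and that no switch has level $\Lambda$. Suppose $KR\le1$. By Lemma A.3 and induction with Lemma B.1, $\rho(H_k)\le3+k/\Lambda\le4$ as long as no elimination has failed. Hence
$$\Pr(\mathcal A^c)\le\Lambda2^{-4b}+2^{2b-\Lambda}\le2^{-2b}.\tag{9}$$
On $\mathcal A$, the arcs of $H_\Lambda$ are exactly the routes from $r$ to $r$. Call an arc of $H_0$ *missed* if it lies on no such route.

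**Lemma C.1.** *Let $p=3b$ and $\beta=3\Lambda p\ell/K=45b^5/K$. For any $p$ distinct arcs of $H_0$, the probability that $\mathcal A$ holds and all of them are missed is at most $\beta^p$.*

*Proof.* Put a token on each arc. In elimination $k$, look forward from each live token along its trail. The token *dies* if a successor carrying a token, possibly itself, is reached before the trail ends. Here we use the positions of the live tokens at the start of this elimination. Otherwise the token moves to the arc of $H_{k+1}$ formed by its trail.

Only the last token on an open trail survives, so live tokens always occupy distinct arcs. On $\mathcal A$, a token that survives to $H_\Lambda$ started on an arc that is not missed. The event in the lemma therefore requires every token to die, at some level, within $\ell$ successor steps.

Condition on the earlier levels and on $\xi_k$, and fix $j\ge1$ live tokens. Explore forward from them in turn, each for at most $\ell$ steps, stopping at a token or at the end of the trail. The explored stretches are disjoint, so no query is repeated. Under uniform permutations, each answer carries a token with conditional probability at most $p/(K-p\ell)\le2p/K$. There are at most $p\ell\le t$ queries. So all $j$ tokens die within $\ell$ steps at this level with probability at most
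$$(2p\ell/K)^j+2^{-t}\le(3p\ell/K)^j.$$
Multiply over the levels, and sum over the $\Lambda^p$ assignments of a level to each token. ∎

**Proof of Theorem 3.1.** The upper bound and the resource bounds have been shown, and $\tilde x_r=m_r$. The lower bound is trivial unless $R<b^{-25}$. In that case let $K$ be the largest power of two with $KR\le1$. Then $b^{24}\le K\le m_i$ for all $i\ne r$.

Condition on the seeds for all other values of $K$. The other factors of $\phi_i$ only relabel the slots of $i$ before and after $\phi_i^K$. Absorbing them into $\sigma$ changes neither the $m_{ij}$ nor the visit counts. We may thus assume that $\phi_i=\phi_i^K$.

The deficit $W_i=m_i-\tilde x_i$ is the number of missed arcs among the outer arcs of the $m_i$ original slots of $i$. By Lemma C.1,
$$\mathbb E\bigl[\mathbf 1_{\mathcal A}\,W_i(W_i-1)\cdots(W_i-p+1)\bigr]\le(\beta m_i)^p.$$
Since $4\beta m_i\ge2p$, the falling factorial is at least $(2\beta m_i)^p$ whenever $W_i\ge4\beta m_i$. Hence $\Pr(\mathcal A,\,W_i\ge4\beta m_i)\le2^{-3b}$. Moreover $4\beta\le360b^5R\le b^{25}R$. A union bound over the at most $2^b$ states, together with (9), completes the proof. ∎

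**Proof of Corollary 3.2.** Put $\varepsilon=b^{25}R$. Theorem 3.1 and $n\le M$ give $x_n(i)\ge\max(1-\varepsilon,0)\,m_i/M$. Recall that $\mathrm{TVD}(\mathbf x_n,\mu)=\sum_i(\mu_i-x_n(i))_+$.

In case (a), $m_i/M=\mu_i$, so the distance is at most $\varepsilon$. In case (b), $x_n(i)\ge(1-\varepsilon)\theta Z\mu_i/M$, so the distance is at most $(M-\theta Z+\varepsilon\theta Z)/M$. Lemma 2.1 gives both claims. ∎

## D Proof of Theorem 3.3

Let $K$ be the least power of two that is at least $b^{24}$. Round $j$ uses the system (1) with $\theta=2^j/\tilde\mu_r$, and with every slot copied $K$ times. Copying multiplies $M$ by $K$, divides $R$ by $K$, and ensures that $m_i\ge K$. With a fresh seed, this defines the digraphs $H_k$ as above.

**The listing procedure.** Let $v$ be a switch of level $k<\Lambda$. Call an outgoing arc of $v$ an *exit* if the route that starts with it reaches a vertex of level greater than $k$ within $\ell$ arcs of $H_k$. This can be tested by following the route and counting vertices of level at least $k$. A round consists of the call $\mathrm{List}(r)$.

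> **Algorithm 2: List($u$)**
>
> Report $u$. For each $k$ below the level of $u$ and each outgoing arc of $u$, follow the route to the next vertex of level greater than $k$. Whenever this route leaves a switch $v$ of level exactly $k$ by its lowest-numbered exit, call $\mathrm{List}(v)$ and then resume.

The root is listed at the start. A state $i\ne r$ is listed when the first switch of its first stage is reported.

**No repetitions.** For $v$ of level $k$, the lowest-numbered exit, if there is one, lies on a unique open trail of $H_k$. That trail has a unique starting vertex $u$, of higher level, and is followed once in each call of $\mathrm{List}(u)$. By downward induction on the level, every switch is reported at most once, for every seed.

**Cost.** The recursion has depth at most $\Lambda+1$, so it needs $b^{O(1)}$ bits. Fix $k$. The main loops at this level traverse each arc of $H_k$ at most once. They pass each level-$k$ switch at most $K$ times, and test its outgoing arcs each time. By injectivity, a given arc of $H_k$ occurs in the tests of at most $\ell$ outgoing arcs. It is thus traversed at most $1+K\ell$ times. The arcs of $H_k$ are disjoint routes in $H_0$. Summing over $k$, the round takes $b^{O(1)}(\theta Z+|\mathcal E|)$ operations, for every seed.

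**Completeness.** We have $1\le1/\mu_r\le1+t_{\rm hit}\le2t_{\rm hit}$. So the first round with $\theta Z\ge2t_{\rm hit}$ has $\theta Z\le4t_{\rm hit}$ and is among the first $b$ rounds. Up to that round, $M\le K(4t_{\rm hit}+2|\mathcal E|)\le2^b$. In that round, Lemma 2.1 gives $KR\le1$.

Apply Lemma C.1 to $p$ outgoing arcs of each switch. By (9), except with probability $2^{-2b}+2^{2b}\beta^p\le2^{-b}$, the event $\mathcal A$ holds and every switch lies on a route from $r$ to $r$. A switch of level $k$ then lies on an open trail of $H_k$ with at most $\ell$ arcs, so it has an exit. By downward induction on the level, every switch is reported.

**Stopping rule.** We test for boundary edges by cancellation, as in graph sketching (Ahn et al., 2012). For a name $i\in\{0,1\}^b$, let $z^i=\prod_{s:\,i_s=1}z_s$. If $\mathcal S\ni r$ is the set of states listed in a round, consider the polynomial
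$$\Psi(z)=\sum_{i\in\mathcal S}\ \sum_{i'\sim i}\bigl(z^i-z^{i'}\bigr).$$
It vanishes identically if $\mathcal S=\mathcal X$. Otherwise, by connectivity, some $i'\notin\mathcal S$ has a neighbor in $\mathcal S$, and the coefficient of $z^{i'}$ is negative.

Before each round, draw $z$ uniformly from $[2^{2b}]^b$, independently of the seed. Since no state is listed twice, $\Psi(z)$ can be accumulated during the round with $O(b^2)$ bits and at most $2|\mathcal E|$ neighbor queries. Halt if $\Psi(z)=0$.

By the Schwartz–Zippel lemma, an incomplete round causes a halt with probability at most $b2^{-2b}$. A complete round always causes a halt. The total failure probability is therefore at most $2^{-b}+b^22^{-2b}\le2^{1-b}$. Summing $1$, $\tilde\mu_i$ and $\tilde\mu_if(i)$ over the last list gives $N$, $Z$ and $Z\sum_i\mu_if(i)$. ∎
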